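# Maximum norm error estimates, uniform in the time horizon, for Crank–Nicolson finite element approximations of box-constrained parabolic optimal controls

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control problem; Parabolic equation; Finite element method; Crank–Nicolson; Maximum norm

## Abstract

We analyse the Crank–Nicolson linear finite element method for distributed control of the heat equation with box constraints. The domain is a convex polygon or polyhedron, the mesh is quasi-uniform with size $h$, and the time step $k$ is constant. For bounded data that are sufficiently regular in time and compatible at both ends of the time interval, the time-averaged discrete adjoint lies within $C(h^2+k^2)$ of the Ritz projection of the exact adjoint in the maximum norm. For the identity control operator, the variationally discretized control therefore converges pointwise with order $h^2|\log h|^2+k^2$ on interior subdomains, and up to the boundary on boxes. Piecewise linear controls converge at the midpoints of the time steps with order $h^{1+1/q}+k^2$ in $L^q(\Omega)$ for all $1\le q\le\infty$, and the exponent $1+1/q$ is sharp. These estimates need no coupling of $h$ and $k$ and no hypothesis on the active set. Their constants do not depend on the time horizon.

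## 1. Introduction

Control of diffusion processes arises in heating and cooling, in chemical engineering and in medical treatment. Actuators in such applications have limited power, which leads to pointwise bounds on the control. Since these bounds are imposed at every point and every instant, it is natural to ask whether a computed control is accurate in the same sense, and whether it stays accurate on long time intervals.

For elliptic problems, second order accuracy is obtained by the variational discretization of Hinze [1] and by the postprocessing of Meyer and Rösch [2]. Piecewise linear controls converge more slowly, because the optimal control has a kink. Meyer and Rösch [3] proved order $h$ in the maximum norm for such controls in two dimensions.

For parabolic problems, Rösch [4] obtained order $3/2$ for piecewise linear controls of the one-dimensional heat equation, using an extra condition on the adjoint or a suitably chosen grid. Meidner and Vexler [5] obtained the spatial $L^2$ order $3/2-1/\varrho$, where $\varrho<\infty$ in two dimensions and $\varrho\le6$ in three. They assume that the elements cut by the boundary of the active set have total measure $O(h)$. Crank–Nicolson schemes were analysed without constraints in [6], and for constrained controls depending only on time in [7,8]. For distributed controls, von Daniels and Hinze [9] proved order $h^2+k^2$ for a Petrov–Galerkin variant, including in $L^\infty(0,T;L^2(\Omega))$; see [10] for that norm in subdiffusion. Passing from there to the maximum norm by an inverse inequality loses a factor $h^{-d/2}$ in dimension $d$.

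Our starting point is the work of Zhang, Zhao and Hou [11] on the standard Crank–Nicolson scheme. In a discrete $L^2(0,T;L^2(\Omega))$ norm, they state the order $h^2+k^2$ for variational discretization. For piecewise linear controls they state $h^{3/2-1/\varrho}+k^2$ under the condition on cut elements. Both statements assume that the state and the adjoint lie in $H^3(0,T;L^2(\Omega))\cap H^2(0,T;H^2(\Omega))$, and the constants depend on $T$. We prove pointwise estimates for the same scheme, with hypotheses on the data only and with constants independent of $T$.

The problem is to minimize
$$
\frac12\|y-y_d\|^2_{L^2(0,T;L^2(\Omega))}+\frac\alpha2\|u\|^2_{L^2(0,T;L^2(\Omega))}\tag{1.1}
$$
subject to $u_a\le u\le u_b$ almost everywhere and
$$
y_t-\Delta y=f+Bu\ \text{ in }\Omega\times(0,T],\qquad y=0\ \text{ on }\partial\Omega\times(0,T],\qquad y(0)=y_0.\tag{1.2}
$$
Here $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded convex polygon or polyhedron, $\alpha>0$, and $u_a<u_b$ are constants.

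To describe the results, let $B$ be the identity and let the data satisfy Assumption 2.2 below with $s=\infty$. Let $p$ be the adjoint state and $R_h$ the Ritz projection. Let $\hat P$ be the linear interpolant in time of the averaged discrete adjoint, and $\hat U$ the control obtained from it by the projection formula. We prove
$$
\|R_hp-\hat P\|_{L^\infty(\Omega\times(0,T))}\le C(h^2+k^2),\qquad
\|u-\hat U\|_{L^\infty(D\times(0,T))}\le C_D\big(h^2(1+|\log h|)^2+k^2\big),
$$
where $D\Subset\Omega$, or $D=\Omega$ if $\Omega$ is a rectangle or box. These bounds hold for variational discretization and, when $u_a\le0\le u_b$, for piecewise linear controls. In the latter case the discrete controls $U^n$ satisfy
$$
\max_n\|u(t_{n-1/2})-U^n\|_{L^q(\Omega)}\le C(h^{1+1/q}+k^2),\qquad 1\le q\le\infty .
$$
We are not aware of earlier estimates of these kinds for constrained parabolic control. The same proofs give $L^2(\Omega)$ versions under data assumptions weaker than the regularity assumed in [11]. For the state we prove only an $L^2(\Omega)$ estimate, which has a logarithmic factor and a constant depending on $T$.

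The comparison with $u(t_{n-1/2})$ matters. In [11], $U^n$ is compared with $\frac12(u(t_n)+u(t_{n-1}))$. We show that second order in time fails for that comparison when the active set moves.

Several ingredients have predecessors. For ordinary differential equations, second order under a bounded variation condition on $u_t$ goes back to [12]. Lemmas 2.1 and 3.6 are versions of the regularity of truncated functions found in [13,14]. Lemma 3.5 extends the exponential decay of the linear $L^2$ projection [15] to the constrained projection. Weights in time were used for horizon-independent sensitivity estimates in [16]. We use algebraic weights, because Crank–Nicolson damps high frequencies slowly.

Section 2 contains the assumptions, the scheme and the finite element tools. The error estimates are proved in Section 3. Section 4 gives lower bounds and an example.

## 2. Optimal control problem

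We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2=L^2(\Omega)$. The operator norm on $L^2$ is also written $\|\cdot\|$. Let $A=-\Delta$ with domain $X=H^2(\Omega)\cap H^1_0(\Omega)$ and smallest eigenvalue $\lambda_1>0$. Put $\Pi v=\max\{u_a,\min\{u_b,v\}\}$.

Problem (1.1)–(1.2) has a unique solution, characterized by (see [5,11])
$$
y_t+Ay=g:=f+Bu,\quad y(0)=y_0;\qquad -p_t+Ap=y-y_d,\quad p(T)=0;\tag{2.1}
$$
$$
u=\Pi z,\qquad z:=-\alpha^{-1}B^*p.\tag{2.2}
$$

In suprema, $I$ runs over the open subintervals of $(0,T)$ of length at most one. For $\varphi\in W^{1,\infty}(0,T;L^2)$ set
$$
[\varphi]=\sup_I\ \sup_{\|v\|\le1}\ \big|\partial_t^2(\varphi,v)\big|(I),
$$
where $|\cdot|(I)$ is the total variation of a distribution on $I$. This quantity is finite on $H^2(0,T;L^2)$, but it also allows kinks in time.

**Assumption 2.1.** $B$ acts at each time as a fixed bounded operator on $L^2$, and $B$ and $B^*$ are bounded on $L^\infty(\Omega)$. For piecewise linear controls we also require that $u_a\le0\le u_b$ and that $B^*$ is bounded on $X$ and on $W^{1,\infty}(\Omega)\cap H_0^1(\Omega)$.

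By duality and interpolation, $B$ and $B^*$ are then bounded on every $L^q(\Omega)$. Examples are the identity and multiplication by a function in $C^2(\bar\Omega)$.

**Assumption 2.2.** Fix $s\in\{2,\infty\}$. We have $f\in W^{1,\infty}(0,T;L^2)$, $y_d\in H^2(0,T;L^2)$, $y_0,y_d(T)\in X$, and
$$
\begin{aligned}
&\operatorname*{ess\,sup}_t\big(\|f\|_s+\|y_d\|_s+\|f_t\|+\|\partial_ty_d\|\big)+[f]+\sup_I\|\partial_t^2y_d\|_{L^s(I;L^2)}\\
&\qquad+\|Ay_0\|_s+\|Ay_d(T)\|_s+\|\partial_ty_d(T)\|_s\le M .
\end{aligned}
$$

Both assumptions are in force from now on. **The constant $C$ may depend on $\Omega,\alpha,u_a,u_b,B,M$ and the quasi-uniformity of the meshes, but not on $h$, $k$ or $T$.** Further dependence is shown by a subscript.

**Lemma 2.1.** *Let $\varphi\in H^2(0,T;L^2)$ and $\sup_t\|\varphi_t\|+\sup_I\|\varphi_{tt}\|_{L^2(I;L^2)}\le M_1$. Then $\|(\Pi\varphi)_t\|\le M_1$ almost everywhere and $[\Pi\varphi]\le CM_1$.*

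**Proof.** The first bound holds because $\Pi$ is a contraction. Let $\psi\in H^2(I)$ be scalar, and let $\Phi$ be smooth and convex with $|\Phi'|\le1$. Then $(\Phi\circ\psi)''+|\psi''|\ge0$, and integration gives
$$
\int_I|(\Phi\circ\psi)''|\le2\max_{\bar I}|\psi'|+2\int_I|\psi''|\le\frac2{|I|}\int_I|\psi'|+4\int_I|\psi''| .
$$
By approximation, the same bound holds for the total variation when $\Phi=(\cdot-c)_+$. Now write $\Pi\psi=u_a+(\psi-u_a)_+-(\psi-u_b)_+$ with $\psi=\varphi(x,\cdot)$, multiply the bound by $|v(x)|$, and integrate over $\Omega$. $\square$

**Remark 2.1.** The hypothesis $y,p\in H^3(0,T;L^2)\cap H^2(0,T;H^2)$ of [11] implies Assumption 2.2 with $s=2$. Indeed, $y_d=y+p_t-Ap$ and $f+Bu$ then lie in $H^2(0,T;L^2)$, we have $y_d(T)=y(T)+p_t(T)\in X$, and Lemma 2.1 applies to $u$. The case $s=\infty$ requires additional bounds on the data.

Let $\mathcal T_h$ be a quasi-uniform family of conforming partitions of $\bar\Omega$ into closed simplices, with maximal diameter $h\le1$. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, and put $\ell_h=1+|\log h|$. We denote the nodal interpolant, the $L^2$ projection and the Ritz projection by $I_h$, $Q_h$ and $R_h$. Define $A_h$ on $V_h$ by $(A_hv,w)=(\nabla v,\nabla w)$. Then $A_hR_h=Q_hA$ on $X$, and the spectrum of $A_h$ lies in $[\lambda_1,Ch^{-2}]$.

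We use the following known estimates. By [17] and [15],
$$
\|v-I_hv\|+\|v-Q_hv\|+\|v-R_hv\|\le Ch^2\|Av\|,\qquad\|Q_hv\|_\infty\le C\|v\|_\infty .\tag{2.3}
$$
The spectral theorem gives, for $A_h$ and likewise for $A$,
$$
\|A_h^\gamma e^{-tA_h}\|\le Ct^{-\gamma}e^{-\lambda_1t/2},\qquad0\le\gamma\le1 .\tag{2.4}
$$
By [17, Chapter 3], for all $t>0$,
$$
\|e^{-tA}v-e^{-tA_h}R_hv\|\le Ch^2\|Av\|,\qquad\|e^{-tA}v-e^{-tA_h}Q_hv\|\le Ch^2t^{-1}\|v\|.\tag{2.5}
$$
By the theorem of Li [18], for $v\in V_h$ and $t>0$,
$$
\|e^{-tA_h}v\|_\infty+t\|A_he^{-tA_h}v\|_\infty\le C\|v\|_\infty.\tag{2.6}
$$

We also need two elliptic estimates for $v\in X$ with $Av\in L^\infty(\Omega)$. On our domains, $\|v\|_{C^{1,\gamma}(\bar\Omega)}\le C\|Av\|_\infty$ for some $\gamma>0$ [19,20], and $\|v-R_hv\|_\infty\le C\ell_h\|v-I_hv\|_\infty$ [21,22]. Hence
$$
\|v\|_{W^{1,\infty}}+h^{-1}\|v-R_hv\|_\infty\le C\|Av\|_\infty.\tag{2.7}
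$$
Call $D$ *admissible* if $D\Subset\Omega$, or if $D=\Omega$ is a rectangle or rectangular box. For admissible $D$,
$$
\|v-I_hv\|_{L^\infty(D)}+\|v-R_hv\|_{L^\infty(D)}\le C_Dh^2\ell_h^2\|Av\|_\infty.\tag{2.8}
$$
Indeed, the interior $W^{2,\varrho}$ norms of $v$ are at most $C\varrho\|Av\|_\infty$ for $\varrho\ge2$, by the Calderón–Zygmund inequality. Taking $\varrho=1+\ell_h$ bounds the interpolation error by $Ch^2\ell_h\|Av\|_\infty$. For $D\Subset D'\Subset\Omega$ one then applies the estimate $\|v-R_hv\|_{L^\infty(D)}\le C\ell_h\|v-I_hv\|_{L^\infty(D')}+C\|v-R_hv\|$ of [23, Theorem 5.1]. On a box, the $W^{2,\varrho}$ bound is global by odd reflection, and one applies [21,22] instead.

Let $k=T/N\le1$ with $N\ge2$. Put $t_n=nk$, $t_n^*=t_n-k/2$ and $I_n=(t_{n-1},t_n)$. For a function of time, $v^n=v(t_n)$ and $\langle v\rangle^n=k^{-1}\int_{I_n}v\,dt$. For any sequence, $\bar v^n=(v^n+v^{n-1})/2$ and $d_tv^n=(v^n-v^{n-1})/k$. Set
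$$
r(\nu)=\frac{1-\nu/2}{1+\nu/2},\qquad\mathsf r=r(kA_h),\qquad J=(1+\tfrac k2A_h)^{-1}.
$$
Finally, put $\sigma=0$ if $s=2$ and $\sigma=7/8$ if $s=\infty$.

**Lemma 2.2.** *For $v\in V_h$ and $m\ge0$,*
$$
\|v\|_\infty\le C\|A_h^{7/8}v\|,\qquad\|(\mathsf r^m-e^{-t_mA_h})A_h^{-2}v\|_s\le Ck^2\|v\|_s.\tag{2.9}
$$

**Proof.** Both arguments are standard. Let $w=A^{-1}A_hv$, so that $v=R_hw$. By (2.3) and inverse inequalities, $\|w\|\le C\|v\|$ and
$$
\|w-v\|_\infty\le Ch^{1/2}\|A_hv\|\le C\|v\|^{1/4}\|A_hv\|^{3/4}.
$$
Together with Agmon's inequality for $w$, this gives $\|v\|_\infty\le C\|v\|^{1/4}\|A_hv\|^{3/4}$. The component of $v$ with eigenvalues in $[2^j,2^{j+1})$ therefore has maximum norm at most $C2^{-j/8}\|A_h^{7/8}v\|$. Summation over $j$ proves the first estimate.

By (2.6), or by self-adjointness if $s=2$, there is $\vartheta<\pi/2$ such that $(\nu-kA_h)^{-1}$ has $L^s$ operator norm at most $C/|\nu|$ for $|\arg\nu|\ge\vartheta$. In the sector $|\arg\nu|\le\vartheta$, the function $\nu^{-2}(r(\nu)^m-e^{-m\nu})$ is bounded by $Cm|\nu|e^{-cm|\nu|}$ for $|\nu|\le1$ and by $2|\nu|^{-2}$ otherwise. These bounds are integrable against $d|\nu|/|\nu|$, uniformly in $m$. The Dunford integral gives the second estimate. $\square$

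Let $U_{ad,h}=\{v\in L^2:u_a\le v\le u_b\}$ for variational discretization. For piecewise linear controls, let $U_{ad,h}$ be the intersection of this set with $V_h$. Denote the $L^2$ projection onto $U_{ad,h}$ by $\Pi_h$. The scheme reads, for $n=1,\dots,N$,
$$
d_tY^n+A_h\bar Y^n=Q_h(\bar f^n+BU^n),\qquad Y^0=R_hy_0,\tag{2.10}
$$
$$
-d_tP^n+A_h\bar P^n=\bar Y^n-Q_h\bar y_d^{\,n},\qquad P^N=0,\tag{2.11}
$$
$$
U^n=\Pi_h(-\alpha^{-1}B^*\bar P^n).\tag{2.12}
$$
This is the scheme (2.7)–(2.9) of [11], with the misprinted sign of the adjoint difference quotient corrected. Only averages of consecutive nodal controls enter that scheme, and $U^n$ denotes this average. The system is the optimality system for minimizing $k\sum_n(\|\bar Y^n-\bar y_d^{\,n}\|^2+\alpha\|U^n\|^2)$, so it has a unique solution.

As in [7,8], we interpolate on the dual grid. Let $\hat P$ be the piecewise linear function of time with $\hat P(t_n^*)=\bar P^n$, extrapolated linearly on the first and last half steps. Put
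$$
\hat U=\Pi(-\alpha^{-1}B^*\hat P).
$$
For variational discretization, $\hat U(t_n^*)=U^n$.

## 3. Error estimates for the optimal control problem

We begin with the intermediate variables. For a sequence $V$ in $L^2$, let $Y(V),P(V)$ solve (2.10)–(2.11) with $V$ in place of $U$. Put $u_*^n=u(t_n^*)$. Define the semidiscrete functions $y_h,p_h$ by
$$
y_h'+A_hy_h=Q_hg,\quad y_h(0)=R_hy_0;\qquad-p_h'+A_hp_h=y_h-b,\quad p_h(T)=0,\tag{3.1}
$$
where $b(t)=Q_hy_d(t)+(R_h-Q_h)y_d(T)$. The correction in $b$ ensures that $A_hb(T)=Q_hAy_d(T)$.

Both equations can be read off from a single forward problem on $(0,2T)$. Let
$$
w'+A_hw=F,\quad w(0)=\tfrac12A_h^{-1}R_hy_0,\qquad
F(t)=\begin{cases}\frac12A_h^{-1}Q_hg(t),&t<T,\\[2pt] b(2T-t)-\frac12A_h^{-1}Q_hg(2T-t),&t>T.\end{cases}\tag{3.2}
$$
Since $F(t)+F(2T-t)=b(t)$ for $t<T$, substitution in (3.1) shows that
$$
y_h(t)=2A_hw(t),\qquad p_h(t)=w(t)-w(2T-t),\qquad0\le t\le T.\tag{3.3}
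$$
If $A_h$ is replaced by $A$, and $Q_h,R_h$ by the identity, the same formulas represent $y$ and $p$. We call this the continuous case.

**Lemma 3.1.** *We have $[g]\le C$ and, for almost every $t$,*
$$
\|g_t\|+\|y_t\|+\|Ay\|+\|p_{tt}\|+\|Ap_t\|+\|Ap\|_s\le C.\tag{3.4}
$$
*The bound on $Ap$ holds for every $t$. On $(0,T)\cup(T,2T)$,*
$$
w''(t)=e^{-tA_h}a_0+\mathbf 1_{t>T}\,e^{-(t-T)A_h}a_T+\rho(t),\qquad\|a_0\|_s+\|a_T\|_s+\|A_h^{\sigma+1/16}\rho(t)\|\le C.\tag{3.5}
$$
*In particular, $\|w''\|_s\le C$ and $\|p_h''\|_s\le C$ almost everywhere.*

**Proof.** The function $g$ is continuous in $L^2$, and $\|g(t)\|_s\le C$ because of the control bounds. Split $F=F_1+F_2$ with
$$
F_2(t)=\mathbf 1_{t>T}\big(b(2T-t)-A_h^{-1}Q_hg(T)\big).
$$
Then $F_1$ is continuous at $T$. Split $w=w_1+w_2$ accordingly, with $w_2=0$ on $[0,T]$.

Consider first the continuous case. As $AF_1$ is bounded in $L^2$, Duhamel's formula and (2.4) bound $Aw_1$, and hence $w_1'$. For $t>T$,
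$$
w_2'(t)=e^{-(t-T)A}F_2(T+)+\int_T^te^{-(t-\tau)A}F_2'(\tau)\,d\tau
$$
is bounded as well. Thus $\|p_t\|\le C$, and $\|g_t\|\le C$ by (2.2).

It follows, in both cases, that $A_hF_1$ is Lipschitz on $[0,2T]$ with constant $C$. Differentiating Duhamel's formula twice gives the identity in (3.5) with
$$
a_0=\tfrac12Q_h(Ay_0-g(0)),\qquad a_T=Q_h\big(g(T)-\partial_ty_d(T)-Ay_d(T)\big),
$$
$$
\rho(t)=F_1'(t)-\int_0^te^{-(t-\tau)A_h}A_hF_1'(\tau)\,d\tau+\mathbf 1_{t>T}\int_T^te^{-(t-\tau)A_h}F_2''(\tau)\,d\tau .
$$
The bounds on $a_0$ and $a_T$ follow from Assumption 2.2. To bound $\rho$, use (2.4) with $\gamma=\sigma+1/16$. The resulting kernel is integrable and decays exponentially. When $s=2$ it is also square integrable, as the last integral requires. This proves (3.5). The bounds on $w''$ and $p_h''$ follow from (2.6), (2.9) and (3.3).

In the continuous case we obtain $\|p_{tt}\|\le C$, so Lemma 2.1 gives $[g]\le C$. With $v_0=g(0)-Ay_0$,
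$$
y_t=e^{-tA}v_0+\int_0^te^{-(t-\tau)A}g_t(\tau)\,d\tau\tag{3.6}
$$
is bounded in $L^2$. Hence so are $Ay=g-y_t$ and $Ap_t=p_{tt}+y_t-\partial_ty_d$. Since $X\subset L^\infty(\Omega)$, the function $Ap=p_t+y-y_d$ is bounded in $L^s(\Omega)$. It is continuous in $L^2$, so this bound holds for every $t$. $\square$

**Lemma 3.2.** *For $0\le t\le T$, we have $\|y(t)-y_h(t)\|+\|R_hp(t)-p_h(t)\|_\infty\le Ch^2$.*

**Proof.** Put $G(t)=e^{-tA}-e^{-tA_h}Q_h$ and
$$
Z(t)=\int_t^\infty G(\tau)\,d\tau=(e^{-tA}-e^{-tA_h}R_h)A^{-1}.
$$
The identity $G(2t)=G(t)e^{-tA}+e^{-tA_h}Q_hG(t)$ and the second estimate in (2.5) give $\|G(t)\|\le Ch^2t^{-1}e^{-\lambda_1t/2}$. Using this for $t\ge1$, and the first estimate in (2.5) for $t\le1$, we get $\|Z(t)\|\le Ch^2e^{-\lambda_1t/2}$.

We have $y=A^{-1}(g-y_t)$ and $y_h=A_h^{-1}(Q_hg-y_h')$. By (3.6) and its semidiscrete analogue,
$$
y-y_h=Z(0)g(t)-Z(t)v_0-\int_0^tZ(t-\tau)g_t(\tau)\,d\tau .
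$$
This proves the bound for the state. The function $\theta=p_h-R_hp$ vanishes at $T$ and solves
$$
-\theta'+A_h\theta=Q_h(y_h-y)+(R_h-Q_h)(p_t-y_d(T)).
$$
The right side is bounded by $Ch^2$ in $L^2$. Hence $\|A_h^{7/8}\theta\|\le Ch^2$ by (2.4), and (2.9) completes the proof. $\square$

For a sequence $\varphi$, let $W$ solve $d_tW^n+A_h\bar W^n=Q_h\varphi^n$ with $W^0=0$, and put $(\mathcal S\varphi)^n=\bar W^n$. Then
$$
(\mathcal S\varphi)^n=\sum_{j=1}^nS_{n-j}\varphi^j,\qquad S_0=\tfrac k2JQ_h,\qquad S_m=kJ^2\mathsf r^{m-1}Q_h\quad(m\ge1).
$$
The adjoint $(\mathcal S^*\varphi)^n=\sum_{j=n}^NS_{j-n}\varphi^j$ plays the same role for the backward equation. Thus $\bar P(V)-\bar P(V')=\mathcal S^*\mathcal SB(V-V')$.

**Lemma 3.3.** *Let $\kappa_\gamma(t)=t^{-\gamma}(1+t)^{2\gamma-2}$. For $0\le\gamma\le1$ and $m\ge0$,*
$$
\|A_h^\gamma S_m\|\le Ck\,\kappa_\gamma(t_{m+1}).\tag{3.7}
$$
*For $\mathcal S$, and likewise for $\mathcal S^*$,*
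$$
\max_n\|(\mathcal S\varphi)^n\|_\infty\le C\max_n\|\varphi^n\|,\qquad\max_n\|(\mathcal S\varphi)^n\|\le C\max_n\|\varphi^n\|_1.\tag{3.8}
$$

**Proof.** The case $m=0$ is immediate. Let $m\ge1$, let $\lambda$ be an eigenvalue of $A_h$, and put $\nu=k\lambda$. If $\nu\le2$, then $0\le r(\nu)\le e^{-\nu}$. The corresponding eigenvalue of $A_h^\gamma S_m$ is then at most
$$
Ck\lambda^\gamma e^{-\lambda t_{m+1}}\le Ck\,t_{m+1}^{-\gamma}e^{-\lambda_1t_{m+1}/2}.
$$
If $\nu\ge2$, then $|r(\nu)|=r(4/\nu)\le e^{-4/\nu}$, and its modulus is at most
$$
Ck^{1-\gamma}\nu^{\gamma-2}e^{-4(m+1)/\nu}\le Ck\,t_{m+1}^{-\gamma}(m+1)^{2\gamma-2}.
$$
Since $1+t_{m+1}\le2(m+1)$, this proves (3.7).

For fixed $\gamma<1$, the function $\kappa_\gamma$ is decreasing and integrable on $(0,\infty)$, so $\sum_m\|A_h^\gamma S_m\|\le C$. By (2.9), $\sum_m\|S_m\|_{L^2\to L^\infty}\le C$. As $S_m$ is self-adjoint, its norm from $L^1$ to $L^2$ is the same. This gives (3.8). $\square$

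The next lemma makes the estimates for the coupled system independent of $T$.

**Lemma 3.4.** *Let $\mathcal H=B^*\mathcal S^*\mathcal SB$ and $\eta\ge0$. Suppose that*
$$
\alpha\|e^n\|^2+(e^n,(\mathcal He)^n)\le\eta\|e^n\|,\qquad n=1,\dots,N.\tag{3.9}
$$
*Then $\max_n\|e^n\|\le C\eta$.*

**Proof.** The operator $\mathcal H$ is positive semidefinite. By (3.7) with $\gamma=0$, its blocks satisfy $\|\mathcal H_{nj}\|\le Ck(1+|t_n-t_j|)^{-2}$. Fix $n_0$ and $L\ge1$, and put
$$
\omega_n=(1+|t_n-t_{n_0}|/L)^{-2/3},\qquad\mathcal N^2=k\sum_n\omega_n^2\|e^n\|^2.
$$
Then $k\sum_n\omega_n^2\le CL$ and $|\omega_n/\omega_j-1|\le(|t_n-t_j|/L)^{2/3}$. Positivity of $\mathcal H$, applied to $(\omega_ne^n)_n$, and Young's convolution inequality give
$$
k\sum_n\omega_n^2(e^n,(\mathcal He)^n)\ge k\sum_{n,j}\Big(\frac{\omega_n}{\omega_j}-1\Big)(\omega_ne^n,\mathcal H_{nj}\omega_je^j)\ge-CL^{-2/3}\mathcal N^2.
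$$
Multiplying (3.9) by $k\omega_n^2$ and summing, we obtain
$$
\alpha\mathcal N^2\le CL^{-2/3}\mathcal N^2+CL^{1/2}\eta\,\mathcal N.
$$
A sufficiently large fixed $L$ gives $\mathcal N\le C\eta$. By the Cauchy–Schwarz inequality, $\|(\mathcal He)^{n_0}\|\le C\mathcal N$. Now (3.9) at $n_0$ yields $\alpha\|e^{n_0}\|\le C\eta$. $\square$

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2,*
$$
\max_n\|\bar P^n(u_*)-p_h(t_n^*)\|_s\le C(h^2+k^2).
$$

**Proof.** The representation (3.3) has an exact discrete counterpart. For $1\le n\le N$ put $n'=2N+1-n$ and
$$
\Phi^n=\tfrac12A_h^{-1}Q_h(\bar f^n+Bu_*^n),\qquad\Phi^{n'}=Q_h\bar y_d^{\,n}-\Phi^n .
$$
Let $d_tW^m+A_h\bar W^m=\Phi^m$ for $1\le m\le2N$, with $W^0=w(0)$. Substitution shows that $Y^n(u_*)=2A_hW^n$ and $P^n(u_*)=W^n-W^{2N-n}$. Hence $\bar P^n(u_*)=\bar W^n-\bar W^{n'}$.

Lemma 3.1 gives $\|\bar w^m-w(t_m^*)\|_s\le Ck^2$. By (3.3), it therefore suffices to bound $\bar E^m$ in $L^s(\Omega)$, where $E^m=W^m-w(t_m)$.

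Put $\delta^m[v]=\frac1{2k}\int_{I_m}(t-t_{m-1})(t_m-t)v(t)\,dt$, so that $\bar w^m-\langle w\rangle^m=\delta^m[w'']$. Averaging (3.2) over $I_m$ gives
$$
\bar E=\mathcal S(\Phi-\langle F\rangle)-\mathcal SA_h\delta[w''].\tag{3.10}
$$

*The second term of (3.10).* We insert (3.5). Apply the identity (3.10) to the homogeneous solution $e^{-tA_h}A_h^{-2}a_0$. It shows that the contribution of $e^{-tA_h}a_0$ consists of the averages of consecutive terms of $(\mathsf r^m-e^{-t_mA_h})A_h^{-2}a_0$. By (2.9), these are $O(k^2)$ in $L^s(\Omega)$. Since $T$ is a grid point, the same argument applies to $a_T$. For the remainder, (3.7) gives
$$
\|A_h^\sigma(\mathcal SA_h\delta[\rho])^m\|\le\sum_j\|A_h^{15/16}S_{m-j}\|\,\|A_h^{\sigma+1/16}\delta^j[\rho]\|\le Ck^2.
$$
This suffices, because $\|v\|_s\le C\|A_h^\sigma v\|$ on $V_h$.

*The first term of (3.10).* Put $\xi^n=\bar f^n+Bu_*^n-\langle g\rangle^n$ and $\xi^{n'}=-\xi^n$. Then
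$$
\Phi^m-\langle F\rangle^m=\tfrac12A_h^{-1}Q_h\xi^m+\beta^m,
$$
where $\beta^n=0$ and $\beta^{n'}=Q_h\delta^n[\partial_t^2y_d]+(Q_h-R_h)y_d(T)$. Thus $\|\beta^{n'}\|\le k\int_{I_n}\|\partial_t^2y_d\|\,dt+Ch^2$. We obtain
$$
\|A_h^\sigma(\mathcal S\beta)^m\|\le C(h^2+k^2)
$$
from (3.7). For $s=\infty$ this uses the boundedness of $\|\partial_t^2y_d\|$. For $s=2$ it follows by summing over unit intervals with the weight $\kappa_0(t)=(1+t)^{-2}$.

The individual terms $\xi^m$ need not be $O(k^2)$, so we sum by parts. The midpoint and trapezoidal rules for $\int_{I_n}\psi$ have error at most $\frac18k^2|\psi''|(I_n)$. Apply this to $(Bu,v)$ and $(f,v)$, and use $[f]+[g]\le C$. With $N_1=\lfloor1/k\rfloor$, we get
$$
\Big\|k\sum_{j\in\mathcal J}\xi^j\Big\|\le Ck^2\quad\text{for every set }\mathcal J\text{ of at most }N_1\text{ consecutive indices.}\tag{3.11}
$$
Put $L_i=k^{-1}A_h^{\sigma-1}S_i$. It remains to bound $\sum_{i=0}^{m-1}L_i\,k\xi^{m-i}$ in $L^2$. We have $\|L_i\|\le C\kappa_0(t_{i+1})$, and $L_i-L_{i+1}=JA_h^\sigma S_i$ for $i\ge1$.

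The term $i=0$ is $O(k^2)$ by (3.11). Divide the other indices into the blocks $lN_1<i\le(l+1)N_1$, $l\ge0$. Summation by parts bounds the contribution of a block by
$$
Ck^2\Big(\kappa_0(lN_1k)+k\sum_{lN_1<i\le(l+1)N_1}\kappa_\sigma(t_{i+1})\Big).
$$
Since $N_1k\ge1/2$, the sum over $l$ is at most $Ck^2$. $\square$

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold. For either control discretization put $V^n=\Pi_hz(t_n^*)$ and $\varepsilon_h=\max_n\|V^n-u_*^n\|_1$. Then*
$$
\max_n\|U^n-V^n\|+\max_{0\le t\le T}\|\hat P(t)-R_hp(t)\|_s\le C(h^2+k^2+\varepsilon_h).
$$

**Proof.** Write $\eta=h^2+k^2+\varepsilon_h$. By the two estimates in (3.8), the sequence $\bar P(V)-\bar P(u_*)=\mathcal S^*\mathcal SB(V-u_*)$ is bounded by $C\varepsilon_h$ in $L^\infty(\Omega)$. Theorem 3.1 gives
$$
\|\bar P^n(V)-p_h(t_n^*)\|_s\le C\eta.\tag{3.12}
$$
With Lemma 3.2 and (2.3), it follows that $\|\bar P^n(V)-p(t_n^*)\|\le C\eta$.

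Let $e=U-V$. Adding the variational inequalities for the two projections gives
$$
\alpha\|e^n\|^2\le-\big(e^n,B^*(\bar P^n-p(t_n^*))\big)\le-(e^n,(\mathcal He)^n)+C\eta\|e^n\|.
$$
By Lemma 3.4, $\max_n\|e^n\|\le C\eta$. By (3.8), $\|\bar P^n-\bar P^n(V)\|_\infty\le C\eta$, so (3.12) also holds for $\bar P^n$. Since $\|p_h''\|_s\le C$, linear interpolation and extrapolation give $\|\hat P(t)-p_h(t)\|_s\le C\eta$. Lemma 3.2 completes the proof. $\square$

### 3.1. Variational discretization

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold, and use variational discretization. Then*
$$
\max_t\|R_hp-\hat P\|_s\le C(h^2+k^2),\qquad\max_t\|u-\hat U\|_s\le C\big(h^2+k^2+\sup_t\|p-R_hp\|_s\big).\tag{3.13}
$$
*For $s=2$, the second bound is $C(h^2+k^2)$. For $s=\infty$,*
$$
\|u-\hat U\|_{L^\infty(D\times(0,T))}+\|p-\hat P\|_{L^\infty(D\times(0,T))}\le C_D(h^2\ell_h^2+k^2),\tag{3.14}
$$
*provided that either $D=\Omega$ is a rectangle or box, or $D\Subset\Omega$ and $B$ is the identity.*

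**Proof.** Here $\Pi_h=\Pi$, so $\varepsilon_h=0$ and Theorem 3.2 gives the first estimate. At every point,
$$
|u-\hat U|\le\alpha^{-1}|B^*(p-R_hp)|+\alpha^{-1}|B^*(R_hp-\hat P)|.
$$
The other assertions follow from (3.4), (2.3) and (2.8). $\square$

The logarithms and the restriction on $D$ come only from the elliptic error $p-R_hp$. If $s=\infty$ and $p\in L^\infty(0,T;W^{2,\infty}(\Omega))$, then (3.13) gives the order $h^2\ell_h+k^2$ on the whole of any convex polygon or polyhedron. For $s=2$, the proof of Theorem 3.3 uses only the boundedness of $B$ on $L^2$.

### 3.2. Piecewise linear control discretization

Now $\Pi_h$ is nonlinear and nonlocal. We first show that it is exponentially localized. For $\mu>0$ put
$$
\mathcal G_hv(x)=h^{-d}\int_\Omega e^{-\mu|x-x'|/h}|v(x')|\,dx'.
$$
By Young's inequality, $\|\mathcal G_hv\|_q\le C_\mu\|v\|_q$ for $1\le q\le\infty$.

**Lemma 3.5.** *There is $\mu>0$, independent of $h$, such that*
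$$
|\Pi_hz_1-\Pi_hz_2|\le C\,\mathcal G_h(z_1-z_2)\quad\text{in }\Omega,\qquad z_1,z_2\in L^2.
$$
*In particular, $\Pi_h$ is Lipschitz in every $L^q(\Omega)$ norm, uniformly in $h$.*

**Proof.** Let $v_i=\Pi_hz_i$ and $e=v_1-v_2$. Fix $x_0$, and put $\omega(x)=\exp(-2\mu|x-x_0|/h)$ and $\omega_K=\max_K\omega$. The nodal values of $v_1-I_h(\omega e)$ and $v_2+I_h(\omega e)$ are convex combinations of those of $v_1$ and $v_2$. Both functions therefore belong to $U_{ad,h}$. Testing the variational inequalities for $v_1$ and $v_2$ with them gives
$$
(e,I_h(\omega e))\le(z_1-z_2,I_h(\omega e)).
$$
On an element $K$ we have $|\omega-\omega_K|\le2\mu\omega_K$. Norm equivalence for affine functions gives
$$
\|I_h(\omega e)-\omega_Ke\|_{L^2(K)}\le C\mu\,\omega_K\|e\|_{L^2(K)},\qquad\|I_h(\omega e)\|_{L^\infty(K)}\le Ch^{-d/2}\omega_K\|e\|_{L^2(K)}.
$$
Fix $\mu$ so that $C\mu\le1/2$. The Cauchy–Schwarz inequality then yields
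$$
\Big(\sum_K\omega_K\|e\|^2_{L^2(K)}\Big)^{1/2}\le Ch^{-d/2}\sum_K\omega_K^{1/2}\|z_1-z_2\|_{L^1(K)}\le Ch^{d/2}\,\mathcal G_h(z_1-z_2)(x_0).
$$
If $x_0\in K$, then $\omega_K=1$ and $|e(x_0)|\le Ch^{-d/2}\|e\|_{L^2(K)}$. $\square$

The next lemma replaces the usual hypothesis on cut elements. A level set may cut many elements, but only where the gradient is small.

**Lemma 3.6.** *Let $v\in H^2(\Omega)$, $c\in\mathbb R$ and $1\le q\le2$. Let $\mathcal C$ be the set of elements on which $v$ takes the value $c$, and put $m_K=\|v-c\|_{L^\infty(K)}$. Then*
$$
\sum_{K\in\mathcal C}|K|\,m_K^q\le Ch^{q+1}\|v\|^q_{H^2(\Omega)}.
$$

**Proof.** We start in one dimension. Let $\delta>0$, and let $\varphi\in C^1(\mathbb R)$ have a compactly supported derivative in $H^1(\mathbb R)$. On each component of $\{\varphi'\ne0\}$ put $\theta=\varphi/(\delta\varphi')$. Then
$$
\big(|\varphi'|^q\arctan\theta\big)'=\frac{|\varphi'|^q}{\delta(1+\theta^2)}+|\varphi'|^{q-2}\varphi'\varphi''\Big(q\arctan\theta-\frac\theta{1+\theta^2}\Big).
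$$
The last bracket is bounded by $\pi$, and $|\varphi'|^q\arctan\theta$ tends to zero at both ends of the component. Integrating and summing over the components gives
$$
\int_{\{|\varphi|\le\delta|\varphi'|\}}|\varphi'|^q\le2\pi\delta\int_{\mathbb R}|\varphi'|^{q-1}|\varphi''|.
$$

Extend $v$ boundedly to a function in $H^2(\mathbb R^d)$ supported in a fixed ball. Apply the last inequality to $v-c$, with $\sqrt d\,\delta$ in place of $\delta$, on almost every line parallel to a coordinate axis. At almost every point, $|\nabla v|\le\sqrt d\,|\partial_iv|$ for some $i$. With Hölder's inequality we obtain
$$
\int_{\mathcal E_\delta}|\nabla v|^q\le C\delta\|v\|^q_{H^2(\Omega)},\qquad\mathcal E_\delta=\{x\in\Omega:|v-c|\le\delta|\nabla v|\}.\tag{3.15}
$$

For $K\in\mathcal C$, the number $m_K$ is at most the oscillation of $v$ on $K$. The Sobolev and Poincaré inequalities on the reference element give
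$$
m_K\le C_0\big(h|K|^{-1/q}\|\nabla v\|_{L^q(K)}+h^2|K|^{-1/2}|v|_{H^2(K)}\big).
$$
Take $\delta=2C_0h$. On $K\setminus\mathcal E_\delta$ we have $|\nabla v|\le m_K/\delta$, so this part of $K$ contributes at most $m_K/2$ to the right side. After absorbing it,
$$
|K|m_K^q\le Ch^q\int_{K\cap\mathcal E_\delta}|\nabla v|^q+Ch^{2q}|K|^{1-q/2}|v|^q_{H^2(K)}.
$$
Sum over $K$, and use (3.15), Hölder's inequality and $2q\ge q+1$. $\square$

For $v\in X$, call $K$ *cut* if $v$ takes a value $c_K\in\{u_a,u_b\}$ on $K$. Define $\zeta_v=2\|v-c_K\|_{L^\infty(K)}$ on cut elements and $\zeta_v=|v-I_hv|$ on the others.

**Lemma 3.7.** *For $v\in X$,*
$$
|\Pi v-\Pi_hv|\le\zeta_v+C\,\mathcal G_h\zeta_v.\tag{3.16}
$$
*Consequently, $\|\Pi v-\Pi_hv\|_q\le Ch^{1+1/q}\|v\|_{H^2}$ for $1\le q\le2$. If also $v\in W^{1,\infty}(\Omega)$, the same holds for $2<q\le\infty$ with $\|v\|_{H^2}+\|v\|_{W^{1,\infty}}$ on the right.*

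**Proof.** Let $\Lambda=v-\Pi v$ on uncut elements and $\Lambda=0$ on cut ones, and put $\tilde v=I_h\Pi v+\Lambda$. On an uncut element, one of the relations $v<u_a$, $u_a<v<u_b$, $v>u_b$ holds throughout. Thus $I_h\Pi v=u_b$ where $\Lambda>0$, and $I_h\Pi v=u_a$ where $\Lambda<0$. Hence $(\Lambda,\chi-I_h\Pi v)\le0$ for all $\chi\in U_{ad,h}$. Since $I_h\Pi v\in U_{ad,h}$, this means that $\Pi_h\tilde v=I_h\Pi v$.

Both $|v-\tilde v|$ and $|\Pi v-I_h\Pi v|$ are bounded by $\zeta_v$. On uncut elements this is immediate, and on cut elements it follows from $|\Pi v-c_K|\le|v-c_K|$. Lemma 3.5 now gives (3.16).

For $q\le2$, Lemma 3.6 and (2.3) bound $\|\zeta_v\|_q$. For $q>2$, interpolate between the bound for $q=1$ and $\|\zeta_v\|_\infty\le Ch\|v\|_{W^{1,\infty}}$. $\square$

**Theorem 3.4.** *Let Assumptions 2.1 and 2.2 hold, and use piecewise linear controls. Then all conclusions of Theorem 3.3 hold for $\hat P$ and $\hat U$, and*
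$$
\max_n\|u(t_n^*)-U^n\|_q\le C(h^{1+1/q}+k^2),\qquad1\le q\le s.\tag{3.17}
$$
*Suppose in addition that $s=\infty$, $B$ is the identity and $D$ is admissible. Put $\Sigma_n=\{x\in\bar\Omega:z(x,t_n^*)\in\{u_a,u_b\}\}$. Then, for $x\in D$,*
$$
|u(x,t_n^*)-U^n(x)|\le C_D\Big(h^2\ell_h^2+k^2+h\,e^{-\mu\operatorname{dist}(x,\Sigma_n)/(2h)}\Big).\tag{3.18}
$$

**Proof.** By (3.4), $z(t)$ is bounded in $X$. If $s=\infty$, it is also bounded in $W^{1,\infty}(\Omega)$, by (2.7). Lemma 3.7 gives $\|V^n-u_*^n\|_q\le Ch^{1+1/q}$ for $q\le s$. In particular $\varepsilon_h\le Ch^2$, so the proof of Theorem 3.3 applies.

By Lemma 3.5 and (3.13),
$$
\|U^n-V^n\|_q\le C\|\bar P^n-p(t_n^*)\|_q\le C\big(h^2+k^2+\|(p-R_hp)(t_n^*)\|_q\big).
$$
The last norm is $O(h^2)$ for $q\le2$. For $q>2$ it is $O(h^{1+2/q})$, by interpolation between (2.3) and (2.7). This proves (3.17).

For (3.18), put $\psi=\zeta_{z(t_n^*)}+|(p-R_hp)(t_n^*)|$. The pointwise forms of Lemmas 3.5 and 3.7 give
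$$
|u_*^n-U^n|\le C(h^2+k^2+\psi+\mathcal G_h\psi).
$$
Choose $D\Subset D'\Subset\Omega$, or $D'=\Omega$ if $D=\Omega$. By (2.7), $\psi\le Ch$ in $\Omega$. By (2.8), $\psi\le C_Dh^2\ell_h^2$ at the points of $D'$ farther than $h$ from $\Sigma_n$. Finally, $\mathcal G_h\mathbf 1_{\mathcal E}(x)\le Ce^{-\mu\operatorname{dist}(x,\mathcal E)/(2h)}$ for every measurable set $\mathcal E$. Apply this to $\Omega\setminus D'$ and to the $h$-neighbourhood of $\Sigma_n$. $\square$

We finish with the state, which has spatial order two for both control discretizations.

**Theorem 3.5.** *Let Assumptions 2.1 and 2.2 hold with $s=2$. For either control discretization and $1\le n\le N$,*
$$
\|y(t_n)-Y^n\|\le C_T\big(h^2+k^2\log(n+1)+k^2/t_n\big).
$$
*If $v_0=g(0)-Ay_0$ lies in $X$, the last term can be omitted, with a constant depending also on $\|Av_0\|$.*

**Proof.** Let $\Theta=Y-Y(u_*)$ and $\varphi=B(U-u_*)$. Theorem 3.2, the bound $\varepsilon_h\le Ch^2$ and (3.8) give $\|\bar\Theta^n\|\le C(h^2+k^2)$. Also $\|\varphi^n\|\le C(h^{3/2}+k^2)$. Since $\Theta^n-\bar\Theta^n=\frac k2(Q_h\varphi^n-A_h\bar\Theta^n)$, estimate (3.7) with $\gamma=1$ and Young's inequality give
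$$
\|\Theta^n-\bar\Theta^n\|\le Ck\log(N+1)\,(h^{3/2}+k^2)\le C_T(h^2+k^2).
$$

Let $\check Y$ solve (2.10) with right side $Q_h\langle g\rangle^n$. By (3.11), the sums $\Xi^j=k\sum_{i\le j}\xi^i$ satisfy $\|\Xi^j\|\le C_Tk^2$. Summation by parts gives
$$
\|Y^n(u_*)-\check Y^n\|=\Big\|JQ_h\Xi^n-\sum_{j<n}A_hS_{n-j}\Xi^j\Big\|\le C_Tk^2\log(n+1).
$$

By Lemma 3.2, it remains to bound $\check Y^n-y_h(t_n)$. After subtracting $R_hy_0$ from both functions, the initial value is zero and the forcing is $Q_h\big(v_0+\int_0^T\mathbf 1_{t>\tau}\,g_t(\tau)\,d\tau\big)$. Consider a single forcing $\mathbf 1_{t>\tau}v$ with $v\in V_h$, $\tau=t_j-\theta k$ and $0<\theta\le1$. The error at $t_{j+m}$ is $k\chi_m(kA_h)v$, where
$$
\chi_m(\nu)=\frac1\nu\Big[e^{-(m+\theta)\nu}-r(\nu)^m\Big(1-\frac{\theta\nu}{1+\nu/2}\Big)\Big].
$$
We have $|\chi_m|\le C(\nu+m\nu^2)e^{-m\nu}$ for $\nu\le2$, and $|\chi_m|\le C\nu^{-1}e^{-4m/\nu}$ for $\nu\ge2$. Thus $|\chi_m|\le C/(m+1)$, and superposition gives the bound $Ck/n+Ck^2\log(n+1)$.

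The contribution of $v_0$ equals $(e^{-t_nA_h}-\mathsf r^n)A_h^{-1}Q_hv_0$. If $v_0\in X$, then (2.9) bounds it by $Ck^2\|A_hQ_hv_0\|\le Ck^2\|Av_0\|$. $\square$

## 4. Lower bounds and an example

We test the estimates analytically; no computations are reported. The first lower bound holds on every quasi-uniform family of meshes, because a fixed mesh cannot follow a moving kink.

**Proposition 4.1.** *Suppose that $z$ is $C^1$ near a point $(x_0,\tau_0)\in\Omega\times(0,T)$ at which $z=u_b$, $\nabla z\ne0$ and $z_t\ne0$. There is $c>0$, independent of $h$ and $k$, with the following properties.*

*(a) If $h$ is small and $k\le ch$, then every sequence $(v^n)$ of elementwise affine functions satisfies*
$$
\max_n\|u(t_n^*)-v^n\|_q\ge ch^{1+1/q},\qquad1\le q\le\infty.
$$

*(b) If $k$ is small, then $\big(k\sum_n\|\bar u^n-u(t_n^*)\|^2\big)^{1/2}\ge ck^{3/2}$.*

**Proof.** By the implicit function theorem, on a small closed ball $D_0$ around $x_0$ there is a $C^1$ function $\tau$ with $z(x,\tau(x))=u_b$ and $\nabla\tau\ne0$. Near its graph, $u=\min\{z,u_b\}$, and $|\nabla z|$ and $|z_t|$ are bounded below.

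(a) Each element $K\subset D_0$ contains a ball of radius $2c_1h$, where $c_1$ is independent of $h$. Let $x_K$ be its centre, and put $a=\nabla z(x_K,\tau(x_K))$ and $\eta=c_1ha/|a|$. Let $0<\epsilon\le c_1$. For $|x-x_K|\le\epsilon h$ and $|t-\tau(x_K)|\le\epsilon h$, Taylor expansion gives
$$
u(x+\eta,t)-2u(x,t)+u(x-\eta,t)=-c_1|a|h+O(\epsilon h)+o(h),
$$
uniformly in $K$. Fix $\epsilon$ small. The second difference of an affine function vanishes, so integration over $x$ and Hölder's inequality give
$$
\|u(t_n^*)-v^n\|_{L^q(K)}\ge ch^{1+d/q}\qquad\text{whenever }|t_n^*-\tau(x_K)|\le\epsilon h.
$$
If $k\le\epsilon h$, each $K$ has at least $\epsilon h/k$ such indices $n$. There are at least $ch^{-d}$ elements in $D_0$, and $T/k$ indices in all. Hence some index $n$ serves at least $ch^{1-d}$ elements. Summation over these elements proves (a).

(b) Since $\nabla\tau\ne0$, the points $x\in D_0$ for which $\tau(x)$ lies in the middle half of some $I_n$ form a set of measure at least $c$ when $k$ is small. For such $x$ and $n$,
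$$
|\bar u^n(x)-u(x,t_n^*)|=\tfrac12|z_t(x,\tau(x))|\min\{\tau(x)-t_{n-1},\,t_n-\tau(x)\}+o(k)\ge ck.
$$
Square, integrate over this set and multiply by $k$. $\square$

**Example 4.1.** We take the data of [11, Example 4.2]. Let $\Omega=(0,1)^2$, $T=\alpha=1$, $u_b=-u_a=0.4$, and let $B$ be the identity. With $\phi=\sin(2\pi x_1)\sin(2\pi x_2)$, put
$$
y=t\phi,\qquad p=(1-t)\phi,\qquad u=\Pi(-p),\qquad f=y_t+Ay-u,\qquad y_d=y+p_t-Ap.
$$
By Lemma 2.1, Assumption 2.2 holds with $s=\infty$. Thus (3.14) holds on the whole space-time cylinder. Proposition 4.1 applies with $\tau_0=1/2$ and any $x_0$ with $\phi(x_0)=-0.8$. For $k\le ch$, the error in (3.17) therefore has the exact order $h^{1+1/q}$ for every $q\in[1,\infty]$.

Next let $h\le k^2$. For either control discretization, Theorems 3.3 and 3.4 and Proposition 4.1(b) give
$$
\Big(k\sum_n\|\bar u^n-U^n\|^2\Big)^{1/2}\ge ck^{3/2}-Ck^2.
$$
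The left side is the error measured in Theorems 3.6 and 3.8 of [11]. Their temporal order thus cannot hold in that form, although $y$ and $p$ are smooth here. The proofs in [11] use the continuous variational inequality for the averages $\bar u^n$ and $\bar p^n$, but averaging does not commute with $\Pi$. Comparing with $u(t_n^*)$ restores second order.

## 5. Conclusion

For bounded, compatible data that are regular in time, the Crank–Nicolson adjoint is superclose to the Ritz projection of the exact adjoint in the space-time maximum norm. The order is $h^2+k^2$, uniformly in the time horizon. The pointwise error of the variational or postprocessed control is therefore bounded by an elliptic finite element error plus $C(h^2+k^2)$. Piecewise linear controls have the sharp spatial order $1+1/q$ in $L^q(\Omega)$, with no condition on the active set. Maximum norm estimates for the state, variable time steps and nonlinear state equations are not treated here.
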